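\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}

\title{Power Adaptive Feedback Communication\\ by Conservation of Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\vr{\mathbf}
\def\half{\tfrac{1}{2}}

\begin{document}
\maketitle

\begin{abstract}
We study a real additive channel whose noise is chosen by an unknown policy that sees only past inputs and outputs, subject to a known but arbitrarily large bound on its mean power. Lomnitz and Feder proved that, with perfect feedback and common randomness, any rate $R$ is attainable with mean transmit power asymptotically at most $e^{2R}-1$ times the mean noise power. We give a simpler proof, in which the power bound and the error bound are the two terms of one energy identity that holds for every noise sequence. The identity also leads to a variant of the scheme that meets the power bound with high probability in a single transmission.
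\end{abstract}

\section{Introduction}
Our subject is the real channel
\begin{equation}
Y_i=X_i+S_i,\qquad i=1,\ldots,n,
\end{equation}
used with perfect feedback, when no statistical model is given for the noise $S_i$. For modulo-additive channels, Shayevitz and Feder \cite{SFemp} adapted the rate to such a noise sequence. For the real channel, Lomnitz and Feder \cite{LF} kept the rate fixed and let the power adapt. They added random signs to the Schalkwijk-Kailath scheme \cite{SK,Sch}, and showed that it then needs asymptotically no more mean power than a Gaussian channel with the same noise power would require (Theorem~\ref{thm:main} below).

Their proof follows second moments through time. It derives a recursion for the mean square estimation error and solves it twice. The first solution expresses the transmit powers as a convolution, which is bounded by exchanging a double sum and summing geometric series, and is then optimized over a gain. The second solution bounds the final error. The closest later work we know is by Houri, Merhav and Sabag \cite{HMS}. They dispense with common randomness when the noise is norm-limited and independent of the message, and power and error are averaged over messages. Their analysis also solves the recursion and estimates the resulting sums.

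The proof given here solves no moment recursion and evaluates no series. It follows the energy of the channel \emph{output} rather than that of the input. For every realization, the energy that the noise brings into the feedback loop either leaves through the output or remains in the transmitter's state. The part that leaves bounds the power, and the part that remains bounds the decoding error.

The scheme is that of \cite{LF}, up to a relabeling of the signs and the placement of the message points. We write it in the usual state form \cite{Elia,AF}. Decoding by running the recursion backwards is used in \cite{SFpm}, and the error is bounded through the final state in \cite{MW}. Without the signs, the loop from noise to output is known to be an all-pass filter (see \cite{Elia,Kim}), and our identity is the classical energy balance of such a filter \cite{GM}. Our contribution is to observe that this balance is unaffected by the signs and gives the whole theorem. None of these works is needed to check the proof.

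\section{Statement of the result}
Let $P=\frac1n\lVert\vr X\rVert^2$ and $N=\frac1n\lVert\vr S\rVert^2$. Rates are in nats. As in \cite{LF}, the noise is produced by a \emph{causal policy}: $S_i$ is a function of the past $(X_1^{i-1},Y_1^{i-1})$ and of private randomness, which is independent of the common randomness. Thus we have the Markov relation
\begin{equation}\label{eq:markov}
S_i\leftrightarrow (X_1^{i-1},Y_1^{i-1})\leftrightarrow X_i .
\end{equation}
Every fixed sequence is such a policy. The message is held fixed, and the policy may know both it and the scheme. Probabilities and expectations refer to the common and the private randomness.

\begin{theorem}[Lomnitz and Feder \cite{LF}]\label{thm:main}
Let $\epsilon,\delta,N^*,R>0$. For all large $n$ there is a scheme with $\lceil e^{nR}\rceil$ messages, using perfect feedback and common randomness, with the following property. For every message and every causal policy with $E[N]\le N^*$, the error probability is less than $\epsilon$ and
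\begin{equation}\label{eq:main}
E[P]\le (e^{2R}-1)\,E[N]+\delta .
\end{equation}
\end{theorem}
Rearranged, (\ref{eq:main}) reads $R\ge\half\log\bigl(1+\frac{E[P]-\delta}{E[N]}\bigr)$ whenever the right side is defined.

\section{The scheme and its analysis}\label{sec:proof}
\subsection{The transmission scheme}
Fix an expansion factor $a>1$ and let $\beta=1-a^{-2}$. The common randomness consists of independent uniform signs $D_1,\ldots,D_n$. A message is an integer $0\le m<e^{nR}$. The transmitter starts from the state $U_0=me^{-nR}\in[0,1)$. At time $i$ it sends $X_i$, learns $Y_i$, and updates its state:
\begin{equation}\label{eq:scheme}
X_i=D_iU_{i-1},\qquad U_i=a\,(X_i-\beta Y_i).
\end{equation}
Read backwards, this is $U_{i-1}=D_i(U_i/a+\beta Y_i)$. The receiver runs this backward recursion from the guess $\hat U_n=0$, obtains an estimate $\hat U_0$, and outputs an integer $\hat m$ nearest to $e^{nR}\hat U_0$.

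\subsection{Conservation of energy}
For all real $x,y$,
\[
(x-\beta y)^2+(1-\beta)\beta y^2=(1-\beta)x^2+\beta(y-x)^2,
\]
since both sides equal $x^2-2\beta xy+\beta y^2$. Put $x=X_i$ and $y=Y_i$, and multiply by $a^2=1/(1-\beta)$. As $X_i^2=U_{i-1}^2$, we get
\begin{equation}\label{eq:step}
U_i^2+\beta Y_i^2=U_{i-1}^2+\beta a^2S_i^2 .
\end{equation}
Adding these equations gives, for every realization,
\begin{equation}\label{eq:energy}
\boxed{\;U_n^2+\beta\lVert\vr Y\rVert^2=U_0^2+\beta a^2\,nN.\;}
\end{equation}

\subsection{Power analysis}
By (\ref{eq:energy}) and $E[N]\le N^*$, the vectors $\vr S$, $\vr Y$ and $\vr X=\vr Y-\vr S$ are square integrable. The past $(X_1^{i-1},Y_1^{i-1})$ determines $U_{i-1}$ and is independent of the unused sign $D_i$, so $X_i$ has zero mean given the past. By (\ref{eq:markov}), $E[X_iS_i]=0$, and hence $E\lVert\vr Y\rVert^2=n(E[P]+E[N])$. Dropping the first term of (\ref{eq:energy}) and taking expectations,
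\begin{equation}\label{eq:power}
E[P]+E[N]\le a^2E[N]+\frac{1}{\beta n}.
\end{equation}

\subsection{Error analysis}
Each backward step divides the magnitude of the receiver's error by $a$, so $|\hat U_0-U_0|=a^{-n}|U_n|$. A decoding error therefore requires $|U_n|\ge\half(ae^{-R})^n$. Dropping the second term of (\ref{eq:energy}) and applying Markov's inequality to $U_n^2$,
\begin{equation}\label{eq:error}
\Pr(\hat m\ne m)\le\frac{4\,(1+\beta a^2nN^*)}{(ae^{-R})^{2n}} .
\end{equation}

\subsection{Choosing the parameters}
Take $a^2=e^{2R}+\delta/(2N^*)$. Then (\ref{eq:power}) gives (\ref{eq:main}) as soon as $n\ge 2/(\beta\delta)$. Since $a>e^R$, the right side of (\ref{eq:error}) is less than $\epsilon$ for large $n$. Neither condition on $n$ involves the message or the policy, so Theorem~\ref{thm:main} is proved. \hfill$\qedsymbol$

\section{Discussion}
Equation (\ref{eq:step}) says that each channel use is an orthogonal map of the plane, taking $(U_{i-1},a\sqrt\beta\,S_i)$ to $(U_i,\sqrt\beta\,Y_i)$. The same number $a$ is thus the factor by which the receiver's resolution improves and, up to the boundary terms in (\ref{eq:energy}), the ratio $\lVert\vr Y\rVert/\lVert\vr S\rVert$. When input and noise are orthogonal, this ratio is $\sqrt{1+P/N}$. This accounts for the Gaussian capacity formula in a problem with no Gaussian variables.

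The randomness of the signs was used only to obtain $E[X_iS_i]=0$, and plays no part in reliability. Decoding is correct whenever $4(1+\beta a^2nN)<(ae^{-R})^{2n}$, even if the noise is chosen with knowledge of all the signs. A similar zero-error property is derived from the explicit solution of the recursion in \cite[Lemma~2]{HMS}.

Lomnitz and Feder point out that their power bound holds only in the mean, because two large noise samples can add constructively or destructively. They suggest that a more elaborate scheme might remove this weakness. Since (\ref{eq:energy}) holds for each realization, the only quantity left to control is $\sum_i X_iS_i$, and random interleaving controls it. We close with this supplement to Theorem~\ref{thm:main}.

\begin{proposition}
Let $\epsilon,\delta,N^*,R>0$. For all large $n$ there is a scheme with at least $e^{nR}$ messages, using perfect feedback and common randomness, with the following property. For every message and every causal policy with $E[N]\le N^*$, with probability at least $1-\epsilon$ the message is decoded correctly and $P\le(e^{2R}-1)N+\delta$.
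\end{proposition}

\begin{proof}
Let $L=3N^*/\epsilon$, $a^2=e^{2R}+\delta/(3L)$ and $\beta=1-a^{-2}$. The event $A=\{N\le L\}$ fails with probability at most $\epsilon/3$.

The transmitter keeps $k$ states, where $k$ is a constant chosen below. A message is a choice, for each state, of an initial value in $[0,1)$ that is an integer multiple of $e^{-nR/k}$. The common randomness now also contains indices $J_1,\ldots,J_n$, uniform on $\{1,\ldots,k\}$ and independent of each other and of the signs. At time $i$, step (\ref{eq:scheme}) is applied to state $J_i$ and the other states are unchanged. The receiver decodes each state backwards from the outputs belonging to it. If $W_i$ is the sum of the squares of the states after time $i$, then (\ref{eq:step}) gives
\begin{equation}\label{eq:multi}
W_i+\beta\sum_{t\le i}Y_t^2\le k+\beta a^2\sum_{t\le i}S_t^2 .
\end{equation}

\emph{Power.} Let $T_i=S_i$ if $\sum_{t\le i}S_t^2\le nL$, and $T_i=0$ otherwise. Then $\sum_iT_i^2\le nL$, and $W_{i-1}\le k+\beta a^2nL$ whenever $T_i\ne0$. Put $Z=\frac1n\sum_iX_iT_i$. The pair $(D_i,J_i)$ is independent of $T_i$ and everything before time $i$, taken jointly. Hence the bounded variables $X_iT_i$ are orthogonal, and averaging over $J_i$ gives
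\[
E[Z^2]=\frac1{n^2}\sum_{i=1}^nE\Bigl[\frac{W_{i-1}}{k}\,T_i^2\Bigr]\le\frac Ln+\frac{\beta a^2L^2}{k}.
\]
By Chebyshev's inequality we can fix $k$, independently of the message and the policy, so that $B=\{|Z|\le\delta/6\}$ fails with probability at most $\epsilon/3$ for all $n\ge k$. On $A$ we have $\lVert\vr Y\rVert^2=n(P+N+2Z)$. So on $A\cap B$, for $n\ge3k/(\beta\delta)$, (\ref{eq:multi}) yields
\[
P\le(a^2-1)N+\frac{k}{\beta n}+\frac\delta3\le(e^{2R}-1)N+\delta .
\]

\emph{Error.} Fix $R'$ with $R<R'<\log a$. Let $C$ be the event that every state is selected at least $nR'/(k\log a)$ times. By the law of large numbers, $C$ fails with probability at most $\epsilon/3$ for large $n$. On $A\cap C$ each initial value is estimated to within $e^{-nR'/k}\sqrt{k+\beta a^2nL}$, which is less than $\half e^{-nR/k}$ for large $n$. Both conclusions therefore hold on $A\cap B\cap C$.
\end{proof}

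\end{document}
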